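# Sharp Rates for the Gap Function and Suboptimality of Sample Average Approximation for Strongly Convex Problems with Many Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the gap function at the weakly Pareto optimal solutions of the sample average approximation (SAA) of a stochastic problem with $m$ objectives, $n$ variables and $N$ samples. The integrands are $L$-Lipschitz and $\mu$-strongly convex, and need not be smooth. With $d=\min\{m,n,N\}$, we prove that the worst-case size of the largest gap is $(L^2/\mu)\min\{d/N,\,N^{-2/3}+\sqrt d/N\}$, up to a factor $O(\log^2(mN))$. Up to the same factor, the best rate of any method that must serve all trade-offs is $(L^2/\mu)\min\{d/N,\,N^{-2/3}\}$. Thus SAA, which is optimal for one objective, loses a power of $N$ when, for instance, $m=n=N$. Adding a fixed convex regularizer to all objectives does not remove this loss. Solving subsampled problems and screening their solutions with the empirical gap function does.

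**Key words:** *stochastic multiobjective optimization, gap function, sample average approximation, minimax rate, regularization*

**Mathematics Subject Classification:** *90C15, 90C29, 62C20*

## 1 Introduction

Decisions in engineering, finance and machine learning are often judged by many criteria that are known only through data. The decision maker usually chooses a trade-off after seeing the solutions computed from those data. A useful guarantee must therefore hold for all of these solutions at once.

We consider the problem
$$\min_{x\in X}\ F(x)=\big(\mathbb E[f_1(x,\xi)],\dots,\mathbb E[f_m(x,\xi)]\big),\tag{1.1}$$
where $X\subset\mathbb R^n$ is nonempty, compact and convex, and $\xi$ is a random vector. Given independent copies $\xi_1,\dots,\xi_N$ of $\xi$, its sample average approximation is
$$\min_{x\in X}\ F^N(x)=\Big(\frac1N\sum_{j=1}^Nf_1(x,\xi_j),\dots,\frac1N\sum_{j=1}^Nf_m(x,\xi_j)\Big).\tag{1.2}$$
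The gap function [14, 18]
$$\theta(x)=\max_{y\in X}\min_{1\le i\le m}\{F_i(x)-F_i(y)\}$$
is the largest amount by which all true objectives can be improved simultaneously. We ask how large $\theta$ can be on the weakly Pareto set $W_N$ of (1.2), and whether another use of the same sample does better.

Fliege and Xu [10] and Bonnel and Collonge [2] prove consistency results for (1.2). Zhao, Chen and Yang [21], whose work is our starting point, analyze (1.2) through $\theta$. For Lipschitz integrands they obtain the almost sure rate $\sqrt{\log\log N/N}$ for the gap, and under strong convexity they convert it into a rate for the distance to the solution set. Their estimates are asymptotic and rest on uniform convergence of $F^N$. The bounds of Cortes et al. [6] and Súkeník and Lampert [17] also rest on uniform convergence, which can require a sample size proportional to $n$ [9]. Wegel et al. [20] reduce the dependence on the dimension for structured parametric models. Chen et al. [5] and Li, Wang and Chen [13] bound Pareto stationarity residuals of smooth problems.

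For one Lipschitz, strongly convex objective, Shalev-Shwartz et al. [16] show that SAA has the optimal rate $1/N$ in every dimension. Klochkov and Zhivotovskiy [11] give a high-probability version. Up to logarithms, their result and a union bound over weights give the rate $m/N$ for (1.2), and a covering of $X$ gives $n/N$. Both bounds are vacuous when $m,n\ge N$.

In this paper we determine the worst-case rates for $L$-Lipschitz, $\mu$-strongly convex integrands. The table gives them in units of $L^2/\mu$, up to a factor $O(\log^2(mN))$, with $d=\min\{m,n,N\}$.

| Range | Largest gap on $W_N$ | Best error of any method (Definition 2.1) |
|---|---|---|
| $d\le N^{1/3}$ | $d/N$ | $d/N$ |
| $N^{1/3}\le d\le N^{2/3}$ | $N^{-2/3}$ | $N^{-2/3}$ |
| $N^{2/3}\le d<N$ | $\sqrt d/N$ | $N^{-2/3}$ |
| $d=N$ | $N^{-1/2}$ | $N^{-2/3}$ |

Under these assumptions, the exponent $1/2$ in [21] thus holds with no dependence on $n$ and only logarithmic dependence on $m$, and in that form it is exact for SAA. It is not the best possible exponent, and no fixed convex regularizer common to all objectives improves it. The examples in the lower bounds depend on $N$, and those that separate the two columns are nonsmooth.

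The main new tool is a covering result: given a double sample, an SAA solution lies with probability $1-e^{-t}$ in one of $e^{8t}$ fixed balls whose radius does not grow with $t$. Its proof is in the spirit of Eldan's measure decompositions [8]. We also use several known ideas:

- Maurey's sampling argument [15]; the sampling of objectives is studied by De Bernardi et al. [7];
- the splitting of a convex loss into linear and nonnegative parts, from Carmon, Livni and Yehudayoff [4];
- the dyadic blocks of Bousquet, Klochkov and Zhivotovskiy [3];
- for the lower bounds, Feldman's maxima over codewords [9].

## 2 The Gap Function and Symmetrization

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. We fix $N\ge2$ and $\delta\in(0,1/2]$, write $[k]=\{1,\dots,k\}$, and set
$$d=\min\{m,n,N\},\qquad \Lambda=\log\frac{2mN}{\delta},\qquad \varepsilon_K=\frac1K+\frac{\Lambda^6K^2}{N^2}.$$
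Let $\Sigma$ be the unit simplex of $\mathbb R^m$. For $\lambda\in\Sigma$, put $f_\lambda=\sum_i\lambda_if_i$, and define $F_\lambda$ and $F^N_\lambda$ likewise. The true and empirical regrets are
$$r_\lambda(x)=F_\lambda(x)-\min_XF_\lambda,\qquad r_{N,\lambda}(x)=F^N_\lambda(x)-\min_XF^N_\lambda .$$
Our assumptions are the following.

**(A1)** Each $f_i(x,\cdot)$ is integrable, and each $f_i(\cdot,\xi)$ is $L$-Lipschitz on $X$.

**(A2)** Each $f_i(\cdot,\xi)$ is $\mu$-strongly convex on $X$, with $\mu>0$.

Let $\theta_N$ be the gap function of (1.2). For convex integrands, the minimax theorem gives
$$\theta(x)=\min_{\lambda\in\Sigma}r_\lambda(x),\qquad\theta_N(x)=\min_{\lambda\in\Sigma}r_{N,\lambda}(x).\tag{2.1}$$
Under (A2), it follows that $W_N=\{\theta_N=0\}$ consists of the minimizers $x_N(\lambda)$ of the functions $F^N_\lambda$.

**Definition 2.1.** For a nonempty set $W\subset X$, let
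$$\operatorname{gap}(W)=\sup_{x\in W}\theta(x),\qquad \operatorname{err}(W)=\max\Big\{\operatorname{gap}(W),\ \sup_{\lambda\in\Sigma}\inf_{x\in W}r_\lambda(x)\Big\}.$$
A *method* is a measurable rule that assigns such a set to each sample.

The second term in $\operatorname{err}$ requires $W$ to serve every trade-off. Without it, a method could simply minimize one objective. By (2.1), $\operatorname{err}(W_N)\le\sup_\lambda r_\lambda(x_N(\lambda))$.

Replacing $f_i(x,\xi)$ by $\mu L^{-2}f_i(Lx/\mu,\xi)$ divides all regrets by $L^2/\mu$. In the proofs of Sections 2–6 we therefore assume (A1)–(A2) with $L=\mu=1$.

Call a function $h$ on $X$ *admissible* if it is $1$-Lipschitz and $1$-strongly convex. By its subgradients we mean those of its $1$-Lipschitz convex extension $\min_{y\in X}\{h(y)+\|\cdot-y\|\}$. A subgradient $g$ at $x\in X$ satisfies
$$\|g\|\le1,\qquad h(y)\ge h(x)+\langle g,y-x\rangle+\tfrac12\|y-x\|^2\quad(y\in X).\tag{2.2}$$
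Hence $\operatorname{diam}X\le2$, and all regrets are at most $2$. If $z$ minimizes a finite convex combination $\sum_l\pi_lh_l$ of admissible functions, the sum rule provides subgradients $g_l$ of $h_l$ at $z$ with
$$\Big\langle\sum_l\pi_lg_l,\ x-z\Big\rangle\ge0\quad(x\in X).\tag{2.3}$$
If two admissible functions differ by an $\alpha$-Lipschitz function, their minimizers are at distance at most $\alpha$. This gives the following known estimate [16].

**Lemma 2.2.** *Let $h=\sum_l\pi_lh_l$ be a finite convex combination of admissible functions. Let $\hat h$ be the average of $k$ of them, drawn independently from $\pi$, and let $\hat x$ minimize $\hat h$. Then*
$$\mathbb E\,h(\hat x)\le\min h+2/k,\qquad \mathbb E\min\hat h\ge\min h-2/k .$$

*Proof.* Replacing one draw by an independent copy moves $\hat x$ by at most $2/k$. The new minimizer has the law of $\hat x$ and is independent of the replaced draw. Evaluate that draw at both minimizers and average over the draws to get $\mathbb Eh(\hat x)\le\mathbb E\min\hat h+2/k$. Both claims follow because $\mathbb E\min\hat h\le\min h\le\mathbb Eh(\hat x)$. □

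We next condition on a double sample $\xi_j^+,\xi_j^-$, $j\in[N]$, and let $\sigma$ be uniform on $\{\pm1\}^N$. Write $\xi^\sigma=(\xi_j^{\sigma_j})_{j}$. We regard $f_i(x)$ as the function $(j,\pm)\mapsto f_i(x,\xi_j^\pm)$ on $Z=[N]\times\{\pm1\}$. For a function $h$ on $Z$, let $Qh$ be its average, and put
$$P_\sigma h=\frac1N\sum_jh(j,\sigma_j),\qquad \Delta h=P_\sigma h-Qh=\frac1{2N}\sum_j\sigma_j\big(h(j,+)-h(j,-)\big).$$
Let $x_\sigma(\lambda)$ minimize $P_\sigma f_\lambda$. Denote the regrets of $P_\sigma f_\lambda$ and $Qf_\lambda$ by $r^\sigma_\lambda$ and $R_\lambda$. Strong convexity gives
$$\|x-y\|\le2\sqrt{R_\lambda(x)+R_\lambda(y)}.\tag{2.4}$$

An object is called *fixed* if it does not depend on $\sigma$. *With high probability* means with probability at least $1-C\delta$ over $\sigma$. In the final statements we replace $\delta$ by $\delta/C$, which changes $\Lambda$ by a bounded factor.

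Consider a fixed family of at most $e^t$ functions on $Z$, where $t\ge\Lambda$. By Hoeffding's inequality, with probability at least $1-e^{-t}$, all its members satisfy
$$|\Delta h|\le C\sqrt{t\,Qh^2/N}.\tag{2.5}$$
Since $e^{-\Lambda}\le\delta/N$, this holds with high probability for $O(\log N)$ families at once.

Let $\mathcal P_k$ be the fixed set of minimizers of averages of $k$ of the $2mN$ functions $f_i(\cdot,\xi_j^\pm)$, with repetitions allowed. By Lemma 2.2 and strong convexity,
$$|\mathcal P_k|\le e^{k\Lambda},\qquad \min_{y\in\mathcal P_k}r_\lambda^\sigma(y)\le\frac2k,\qquad\operatorname{dist}(x_\sigma(\lambda),\mathcal P_k)\le\frac2{\sqrt k}\tag{2.6}$$
for all $\sigma$ and $\lambda$.

**Lemma 2.3.** *Let $T\subset\Sigma\times X$ depend measurably on the sample, and let $\varepsilon\ge2/N$. Suppose that, for every double sample, the following holds with high probability: each $(\lambda,x)\in T(\xi^\sigma)$ admits $y\in X$ with $r^{-\sigma}_\lambda(y)\le\varepsilon$ and*
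$$|\Delta(f_\lambda(x)-f_\lambda(y))|\le\tfrac12\big(R_\lambda(x)+R_\lambda(y)\big)+\varepsilon.\tag{2.7}$$
*Then, with probability at least $1-C\delta$, all $(\lambda,x)\in T(\xi_1,\dots,\xi_N)$ satisfy $r_\lambda(x)\le6r_{N,\lambda}(x)+14\varepsilon$.*

*Proof.* Put $A=r_\lambda^{-\sigma}(x)+r_\lambda^\sigma(y)$ and $B=r_\lambda^\sigma(x)+r_\lambda^{-\sigma}(y)$. Then $A-B=2\Delta(f_\lambda(y)-f_\lambda(x))$. Since $R_\lambda\le\frac12(r^\sigma_\lambda+r_\lambda^{-\sigma})$, inequality (2.7) gives $A\le3B+4\varepsilon$. Hence
$$r^{-\sigma}_\lambda(x)\le3r^\sigma_\lambda(x)+7\varepsilon.\tag{2.8}$$
When the double sample is i.i.d., $\xi^\sigma$ and $\xi^{-\sigma}$ are independent samples. Condition on the first, and suppose that some $(\lambda,x)$ violates the conclusion. Then $r:=r_\lambda(x)\ge16/N$.

Let $x^*$ minimize $F_\lambda$. The variable $P_{-\sigma}(f_\lambda(x)-f_\lambda(x^*))$ has conditional mean $r$ and variance at most $\|x-x^*\|^2/N\le2r/N$. By Chebyshev's inequality it is at least $r/2$ with probability at least $1/2$, and then (2.8) fails. So the probability of a violation is at most twice the probability that (2.8) fails for some pair. □

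## 3 Linearization of the Weighted Objectives

In this section we split the weighted objectives into linear and nonnegative parts, and we control the linear parts for all weights at once. The first lemma is a form of the self-normalized inequality in [1].

**Lemma 3.1.** *Let $g:Z\to\mathbb R^n$ be fixed and let $t>0$. With probability at least $1-e^{-t}$,*
$$(\Delta\langle g,w\rangle)^2\le\frac3N\Big(t\,Q\langle g,w\rangle^2+\|w\|^2\,Q\|g\|^2\Big)\qquad\text{for all }w\in\mathbb R^n.$$

*Proof.* Let $A$ be the matrix with rows $(g(j,+)-g(j,-))/(2N)$. Then
$$\Delta\langle g,w\rangle=\sigma^\top Aw,\qquad\|Aw\|^2\le Q\langle g,w\rangle^2/N,\qquad\|A\|_F^2\le Q\|g\|^2/N.$$
We may assume $A\neq0$. Put $\gamma=\|A\|_F^2/t$ and $V=A^\top A+\gamma I$. Integrating $\mathbb E\exp(\sigma^\top Aw-\frac12\|Aw\|^2)\le1$ over $w\sim\mathcal N(0,\gamma^{-1}I)$ gives
$$\mathbb E\exp\big(\tfrac12\sigma^\top AV^{-1}A^\top\sigma\big)\le\det(I+A^\top A/\gamma)^{1/2}\le e^{t/2}.$$
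Thus $\sigma^\top AV^{-1}A^\top\sigma\le3t$ with probability at least $1-e^{-t}$. On this event, the Cauchy–Schwarz inequality gives $(\sigma^\top Aw)^2\le3t\,w^\top Vw$ for all $w$. □

For $I=(i_1,\dots,i_k)\in[m]^k$, let $f_I=\frac1k\sum_lf_{i_l}$, and let $z_I$ minimize $Qf_I$. By (2.3), there are fixed subgradients $g_I:Z\to\mathbb R^n$ of $f_I$ at $z_I$ such that $\langle Qg_I,x-z_I\rangle\ge0$ on $X$. Define
$$D_I(x)=f_I(x)-f_I(z_I)-\langle g_I,x-z_I\rangle .$$
This function is $2$-Lipschitz in $x$, and $\frac12\|x-z_I\|^2\le D_I(x)\le2\|x-z_I\|$ everywhere on $Z$. Consequently,
$$Q\big(D_I(x)^2\big)\le3\,(QD_I(x))^{3/2}.\tag{3.1}$$

Given $\lambda$, let $\mathbb E_I$ denote the average over tuples whose entries are drawn independently from $\lambda$, with $\sigma$, $x$ and $y$ held constant. Lemma 2.2, applied to the functions $Qf_i$, yields
$$\mathbb E_I\,QD_I(x)\le R_\lambda(x)+2/k.\tag{3.2}$$
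Moreover,
$$f_\lambda(x)-f_\lambda(y)=\mathbb E_I\big[\langle g_I,x-y\rangle+D_I(x)-D_I(y)\big].\tag{3.3}$$

**Proposition 3.2.** *Let $K\le N$ be a power of two. With high probability, for all $\lambda\in\Sigma$ and $x,y\in X$, tuples of length $K$ satisfy*
$$\mathbb E_I|\Delta\langle g_I,x-y\rangle|\le C\Lambda^{3/2}\sqrt{K/N}\;S^{3/4},\qquad S:=R_\lambda(x)+R_\lambda(y)+1/K.$$

*Proof.* For $k=2,4,\dots,K$, apply Lemma 3.1 with $t=3k\Lambda$ to every $g_I-g_{I'}$ with $I\in[m]^k$ and $I'\in[m]^{k/2}$. For $k=1$, apply it with $t=3\Lambda$ to every $g_I$. There are at most $e^{2k\Lambda}$ choices at level $k$, so all these inequalities hold with high probability.

On this event take any $\lambda,x,y$. Put $\rho=\|x-y\|\le2$ and $h=f_\lambda(x)-f_\lambda(y)$. For tuples of length $k\le K$ we have, pointwise on $Z$,
$$\mathbb E_I(f_I(x)-f_I(y)-h)^2\le\rho^2/k,\qquad (D_I(x)-D_I(y))^2\le2\rho\,(D_I(x)+D_I(y)).$$
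Together with (3.2), this gives
$$\mathbb E_I\,Q\big(\langle g_I,x-y\rangle-h\big)^2\le\frac{2\rho^2}k+4\rho\Big(R_\lambda(x)+R_\lambda(y)+\frac4k\Big)\le\frac{20\rho KS}{k}.$$
Draw tuples $I_1,I_2,I_4,\dots,I_K$ of the indicated lengths from $\lambda$, and put $g_{I_{1/2}}=0$. Then
$$\mathbb E_I\,Q\langle g_{I_k}-g_{I_{k/2}},x-y\rangle^2\le C\rho KS/k.$$
For $k\ge2$ this follows from the previous estimate, and for $k=1$ from $\rho^2\le2\rho KS$. Lemma 3.1 and Jensen's inequality now give
$$\mathbb E_I|\Delta\langle g_{I_k}-g_{I_{k/2}},x-y\rangle|\le C\sqrt{(\Lambda\rho KS+\rho^2)/N}\le C\sqrt{\Lambda\rho KS/N}.$$
Sum over the at most $C\Lambda$ levels, and use $\rho\le2\sqrt S$ from (2.4). □

## 4 Covering the Sample Average Solutions

To control the nonnegative parts, we need finer approximations of $x_\sigma(\lambda)$ than those in (2.6). They come from the next lemma, which requires no regularity of the map $G$.

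**Lemma 4.1.** *To each $u\in[-1,1]^b$ assign an $n\times b$ matrix $G(u)$ with $\|G(u)\|_F^2\le b$. Let $\sigma$ be uniform on $\{\pm1\}^b$, and let $t\ge1$. Then there is a set $U\subset[-1,1]^b$ with $|U|\le e^{8t}$ such that*
$$\mathbb P\Big(\min_{u\in U}\|G(u)(\sigma-u)\|^2\le8b\Big)\ge1-e^{-t}.$$

*Proof.* Say that $u$ *covers* $\sigma$ if $\|G(u)(\sigma-u)\|^2\le8b$. We show that every set $\mathcal A\subset\{\pm1\}^b$ of probability at least $e^{-t}$ has a subset of probability at least $e^{-8t}$ covered by a single $u$. Repeatedly removing such subsets from the uncovered set then proves the lemma.

Consider
$$\Psi(a)=\log\mathbb E\big[1_{\mathcal A}\,e^{\langle a,\sigma\rangle}\big]-\|a\|^2,\qquad a\in\mathbb R^b.$$
We have $\Psi(a)\le-\frac12\|a\|^2$ and $\Psi(0)\ge-t$. So $\Psi$ has a maximizer $a$, with $\Psi(a)\ge-t$ and $\|a\|^2\le2t$. Let $\nu$ be the probability measure whose density with respect to $\mathbb P$ is
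$$1_{\mathcal A}\exp\big(\langle a,\sigma\rangle-\Psi(a)-\|a\|^2\big).$$
The condition $\nabla\Psi(a)=0$ says that the mean $u\in[-1,1]^b$ of $\nu$ equals $2a$. The condition $\nabla^2\Psi(a)\preceq0$ says that the covariance of $\nu$ is at most $2I$. Therefore
$$\mathbb E_\nu\|G(u)(\sigma-u)\|^2\le2b,\qquad\mathbb E_\nu\langle a,\sigma-u\rangle^2\le4t.$$
By Markov's inequality, the points of $\mathcal A$ that are covered by $u$ and satisfy $\langle a,\sigma-u\rangle\le4\sqrt t$ have $\nu$-measure at least $1/2$. At these points the density is at most $\exp(\|a\|^2+4\sqrt t+t)\le e^{7t}$. Their probability is thus at least $\frac12e^{-7t}\ge e^{-8t}$. □

**Proposition 4.2.** *Let $d\le\bar d\le N$. Let $\mathcal H$ be a fixed family of at most $e^{\bar d\Lambda}$ functions on $X\times Z$ that are $2$-Lipschitz in $x$. Then there is a fixed set $\mathcal Y\subset X$ with $|\mathcal Y|\le e^{C\bar d\Lambda}$ and the following property. With high probability, each $x\in\{x_\sigma(\lambda),x_{-\sigma}(\lambda):\lambda\in\Sigma\}$ admits $\bar x\in\mathcal Y$ with*
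$$\|x-\bar x\|\le\frac4{\sqrt N},\qquad \max_{h\in\mathcal H}|\Delta(h(x)-h(\bar x))|\le C\Lambda^{3/2}\frac{\sqrt{\bar d}}N .$$

*Proof.* Changing $\sigma$ to $-\sigma$ changes only the sign of $\Delta$, so it suffices to treat $x_\sigma(\lambda)$. We always have $|\Delta(h(x)-h(\bar x))|\le2\|x-\bar x\|$. If $d=n$, we may therefore take a $(1/N)$-net of $X$. If $d=N$, we may take $\mathcal P_N$.

Let $d=m$. Since $\|x_\sigma(\lambda)-x_\sigma(\lambda')\|\le\|\lambda-\lambda'\|_1$, we can restrict $\lambda$ to an $\ell_1$-net of $\Sigma$ with mesh $1/N$ and at most $e^{2m\Lambda}$ points. This costs at most $1/N$ in the first estimate and $2/N$ in the second. Take $\lambda$ in the net, and put $t=4\bar d\Lambda$.

For $u\in[-1,1]^N$, let $x(u)$ minimize
$$\frac1N\sum_j\Big(\frac{1+u_j}2f_\lambda(\cdot,\xi_j^+)+\frac{1-u_j}2f_\lambda(\cdot,\xi_j^-)\Big),$$
so that $x(\sigma)=x_\sigma(\lambda)$. Choose subgradients $g_j^\pm$ at $x(u)$ as in (2.3), and let $\gamma$ be their weighted sum. Let $G(u)$ have columns $\frac12(g_j^+-g_j^-)$, each of norm at most $1$. Then $\gamma+G(u)(u'-u)/N$ is a subgradient at $x(u)$ of the objective with parameter $u'$. Strong convexity and (2.3) give
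$$\|x(u')-x(u)\|\le\frac1N\|G(u)(u'-u)\|.\tag{4.1}$$

Split $[N]$ recursively into nearly equal halves until only singletons remain. For a block $B$ of this binary tree, condition on the signs outside $B$, and apply Lemma 4.1 to the coordinates and columns in $B$. By (4.1), there is a set $\mathcal Y_B$ of at most $e^{8t}$ points, determined by the signs outside $B$, such that with probability at least $1-e^{-t}$ some $y_B\in\mathcal Y_B$ satisfies
$$\|x(\sigma)-y_B\|\le\sqrt{8|B|}/N.\tag{4.2}$$

Let $B^+$ be the parent of a block $B\ne[N]$, so that $|B^+|\le3|B|$. Let $\Delta_B$ be the part of the sum defining $\Delta$ with $j\in B$. Both $\mathcal Y_B$ and $\mathcal Y_{B^+}$ are determined by the signs outside $B$. Conditional on these signs, Hoeffding's inequality and a union bound give, with probability at least $1-e^{-t}$,
$$|\Delta_B(h(y)-h(y'))|\le C\sqrt{t|B|}\,\frac{\|y-y'\|}N\quad\text{for all }h\in\mathcal H,\ y\in\mathcal Y_B,\ y'\in\mathcal Y_{B^+}.\tag{4.3}$$
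There are fewer than $2N$ blocks. So (4.2) and (4.3) hold for all blocks and all weights in the net, except with probability at most $4Ne^{2m\Lambda-t}\le\delta$.

Telescoping along the branches of the tree gives
$$\Delta\big(h(x(\sigma))-h(y_{[N]})\big)=\sum_{B\ne[N]}\Delta_B\big(h(y_B)-h(y_{B^+})\big)+\sum_{j}\Delta_{\{j\}}\big(h(x(\sigma))-h(y_{\{j\}})\big).$$
By (4.2) and (4.3), the term of $B$ in the first sum has absolute value at most $C\sqrt t\,|B|/N^2$. Also $\sum_B|B|\le CN\Lambda$. By (4.2), the second sum has absolute value at most $C/N$. The claim follows with $\bar x=y_{[N]}$, where $\mathcal Y$ is the union of the sets $\mathcal Y_{[N]}$ over the net. □

## 5 Rates of Convergence of the Gap Function for (1.2)

We can now prove the upper bound for SAA. Put
$$\varepsilon(d,N)=\min\Big\{\frac dN,\ N^{-2/3}+\frac{\sqrt d}N\Big\}.$$

**Theorem 5.1.** *Let* (A1)–(A2) *hold. Then, with probability at least $1-\delta$,*
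$$\operatorname{gap}(W_N)\le\operatorname{err}(W_N)\le\sup_{\lambda\in\Sigma}r_\lambda(x_N(\lambda))\le C\,\frac{L^2}\mu\,\Lambda^2\,\varepsilon(d,N).$$

*Proof.* We apply Lemma 2.3 to $T=\{(\lambda,x_N(\lambda)):\lambda\in\Sigma\}$, with $x=x_\sigma(\lambda)$ and $y=x_{-\sigma}(\lambda)$. It suffices to verify (2.7) for each term of the minimum.

*Step 1: the term $d/N$.* Use Proposition 4.2 with $\bar d=d$ and $\mathcal H=\{f_1,\dots,f_m\}$. Apply (2.5) to all differences $f_i(v)-f_i(v')$ with $v,v'\in\mathcal Y$. Averaging over $i$ with weights $\lambda$ gives
$$|\Delta(f_\lambda(x)-f_\lambda(y))|\le C\sqrt{\frac{d\Lambda}N}\Big(\|x-y\|+\frac8{\sqrt N}\Big)+C\Lambda^{3/2}\frac{\sqrt d}N.$$
By (2.4) and Young's inequality, (2.7) holds with $\varepsilon=C\Lambda^2d/N$.

*Step 2: the term $N^{-2/3}+\sqrt d/N$.* We may assume $\Lambda^2\le N^{2/3}$, since all regrets are at most $2$. Let $K$ be the largest power of two not exceeding $N^{2/3}/\Lambda^2$. Then $\varepsilon_K\le3\Lambda^2N^{-2/3}$. Use Proposition 4.2 with $\bar d=\max\{d,K\}$ and $\mathcal H=\{D_I:I\in[m]^K\}$, and let $\bar x\in\mathcal Y$ correspond to $x$.

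We approximate $D_I(x)$ from below. If $\|v-x\|\le\alpha$, then
$$\max\{0,D_I(x)-4\alpha\}\le(D_I(v)-2\alpha)_+\le D_I(x).\tag{5.1}$$
Let $\bar k$ be the largest power of two not exceeding $\bar d$. For $k=K,2K,4K,\dots,\bar k$, use (2.6) to choose $v_k\in\mathcal P_k$ within $2/\sqrt k$ of $x$. Put
$$\phi_k=\big(D_I(v_k)-4/\sqrt k\big)_+\quad(k\le\bar k),\qquad\phi_{2\bar k}=\big(D_I(\bar x)-8/\sqrt N\big)_+ .$$
With the sum taken over these values of $k\le\bar k$,
$$D_I(x)=\phi_K+\sum_k(\phi_{2k}-\phi_k)+\big(D_I(\bar x)-\phi_{2\bar k}\big)+\big(D_I(x)-D_I(\bar x)\big).$$
Write $q=QD_I(x)$. As $I$, $\lambda$ and $\sigma$ vary, the first three kinds of terms range over fixed families.

- The function $\phi_K$ lies in a family of size $e^{2K\Lambda}$. By (5.1) and (3.1), $Q\phi_K^2\le3q^{3/2}$.
- The function $\phi_{2k}-\phi_k$ lies in a family of size $e^{Ck\Lambda}$; for $k=\bar k$ this uses $\bar d<2\bar k$. By (5.1), its absolute value is at most $\min\{D_I(x),16/\sqrt k\}$. So $Q(\phi_{2k}-\phi_k)^2\le16q/\sqrt k$.
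- The function $D_I(\bar x)-\phi_{2\bar k}$ lies in a family of size $e^{C\bar d\Lambda}$ and takes values in $[0,8/\sqrt N]$.

Apply (2.5) to these families and Proposition 4.2 to the last term. The resulting sum over $k$ is geometric, so with high probability
$$|\Delta D_I(x)|\le C\sqrt{\frac{K\Lambda}N}\,q^{3/4}+C\sqrt{\frac{\Lambda\sqrt{\bar d}}N\,q}+C\Lambda^{3/2}\frac{\sqrt{\bar d}}N$$
for all $I$ and $\lambda$. The same estimate holds for $y$.

Let $S$ be as in Proposition 3.2. By (3.2), $\mathbb E_Iq\le2S$. Jensen's inequality, (3.3) and Proposition 3.2 therefore give
$$|\Delta(f_\lambda(x)-f_\lambda(y))|\le C\Lambda^{3/2}\sqrt{\frac KN}\,S^{3/4}+C\sqrt{\frac{\Lambda\sqrt{\bar d}}N\,S}+C\Lambda^{3/2}\frac{\sqrt{\bar d}}N .$$
By Young's inequality, (2.7) holds with $\varepsilon=C(\varepsilon_K+\Lambda^{3/2}\sqrt{\bar d}/N)$. Finally, $\sqrt{\bar d}/N\le\sqrt d/N+N^{-2/3}$. □

**Remark 5.2.** Taking $\delta=1/N$ gives the rate in mean
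$$\mathbb E[\operatorname{gap}(W_N)]\le C\frac{L^2}\mu\log^2(2mN)\,\varepsilon(d,N).$$
Taking $\delta=N^{-2}$ and using the Borel–Cantelli lemma shows that $\operatorname{gap}(W_N)$ itself obeys this bound almost surely for all large $N$. Note that $\varepsilon(d,N)\le2N^{-1/2}$ for all $m$ and $n$.

## 6 A Subsampled Approximation Method

The term $\sqrt d/N$ in Theorem 5.1 comes from resolving the solutions of (1.2) on scales finer than $K^{-1/2}$. We now describe a method that avoids these scales. Subsampled SAA problems have been used before to estimate optimality gaps for one objective [12].

Let $\mathcal P_{N,K}$ be the set of solutions of the problems
$$\min_{x\in X}\ \frac1K\sum_{l=1}^Kf_{i_l}(x,\xi_{j_l}),\qquad i_l\in[m],\ j_l\in[N].\tag{6.1}$$
We keep those with a small empirical gap:
$$W_{N,K}=\Big\{x\in\mathcal P_{N,K}:\ \theta_N(x)\le\frac{2L^2}{\mu K}\Big\}.$$

**Theorem 6.1.** *Let* (A1)–(A2) *hold, and let $K\le N$ be a power of two. Then, with probability at least $1-\delta$,*
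$$r_\lambda(x)\le6\,r_{N,\lambda}(x)+C\frac{L^2}\mu\varepsilon_K\qquad\text{for all }\lambda\in\Sigma,\ x\in\mathcal P_{N,K}.\tag{6.2}$$
*If $K$ is the largest power of two not exceeding $\max\{1,N^{2/3}/\Lambda^2\}$, then on this event*
$$\operatorname{err}(W_{N,K})\le C\frac{L^2}\mu\Lambda^2N^{-2/3}.$$

*Proof.* By (2.5) and (3.1), with high probability,
$$|\Delta D_I(x)|\le C\sqrt{K\Lambda/N}\,(QD_I(x))^{3/4}\qquad\text{for all }I\in[m]^K,\ x\in\mathcal P_K.$$
Combine this with (3.2), (3.3) and Proposition 3.2. For all $\lambda$ and all $x,y\in\mathcal P_K$, we obtain
$$|\Delta(f_\lambda(x)-f_\lambda(y))|\le C\Lambda^{3/2}\sqrt{K/N}\,S^{3/4}\le\tfrac12\big(R_\lambda(x)+R_\lambda(y)\big)+C\varepsilon_K.$$
The set $\mathcal P_{N,K}$ of the sample $\xi^\sigma$ lies in $\mathcal P_K$. By (2.6), some $y\in\mathcal P_K$ has $r^{-\sigma}_\lambda(y)\le2/K$. Lemma 2.3 now gives (6.2).

By (2.1), every $x\in W_{N,K}$ has $r_{N,\lambda}(x)\le2/K$ for some $\lambda$. By Lemma 2.2, every $\lambda$ has such an $x\in\mathcal P_{N,K}$, and this $x$ belongs to $W_{N,K}$. So (6.2) gives $\operatorname{err}(W_{N,K})\le\min\{2,C\varepsilon_K\}$, which implies the last claim. □

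**Remark 6.2.** The set $W_{N,K}$ need not be listed. Given a weight $\lambda$, possibly chosen after seeing the data, draw the $i_l$ from $\lambda$ and the $j_l$ uniformly, all independently, and solve (6.1) once. On the event (6.2), Lemma 2.2 shows that the regret, averaged over these draws, is at most $C(L^2/\mu)\varepsilon_K$.

## 7 Lower Bounds

In this section we show that the preceding rates are sharp up to the logarithmic factor, and that regularization does not repair SAA.

**Lemma 7.1.** *Let $k\ge1$. Any subset of $\{\pm k^{-1/2}\}^k$ with at least $2^{k-1}$ points contains a set $\mathcal V$ such that $|\mathcal V|\ge\frac12e^{k/32}$ and $\langle w,w'\rangle\le\frac14$ for distinct $w,w'\in\mathcal V$.*

*Proof.* Select points greedily. By Hoeffding's inequality, each selected point excludes at most $2^ke^{-k/32}$ points. □

**Theorem 7.2.** *For all $m,n,N,L,\mu$, there are a set $X$ and integrands satisfying* (A1)–(A2) *with the following property. For every method $W$, there is a distribution of $\xi$ under which, with probability at least $1/10$,*
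$$\operatorname{err}(W)\ge c\,\frac{L^2}\mu\min\Big\{\frac dN,\ N^{-2/3}\Big\}.$$
*For $W=W_N$, the same holds with $\operatorname{gap}$ in place of $\operatorname{err}$.*

*Proof.* By scaling we may take $L=5$ and $\mu=1$. Put
$$k=\big\lfloor\tfrac12\min\{d,N^{1/3}\}\big\rfloor,\qquad\beta=\tfrac1{12}\sqrt{(k+1)/N}.$$
First let $k\ge1$. Put $\rho=k^{-1/2}$, so that $\beta\le\rho^2/24$, and take $\mathcal V$ from Lemma 7.1. Let
$$X=\{(z,s)\in\mathbb R^k\times\mathbb R:\ \|z\|\le1,\ |s|\le\beta\},$$
embedded in $\mathbb R^n$. Let $a_1,\dots,a_m$ list the vectors $\pm2e_1,\dots,\pm2e_k$, with repetitions if necessary. For $\xi\in\{\pm1\}^{\mathcal V}$, define
$$f_i(z,s,\xi)=\tfrac12\|z-a_i\|^2+\tfrac12s^2+\max_{w\in\mathcal V}\{\rho\langle w,z\rangle+\xi_ws\}.$$
These functions are $5$-Lipschitz and $1$-strongly convex. Let the $\xi_w$ be independent, with means $\beta_w\in\{\pm\beta\}$.

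On $U_w=\{(z,s)\in X:\|z-\rho w\|\le\rho/8\}$ we have $\rho\langle w-w',z\rangle\ge\rho^2/2\ge2\beta$ for $w'\ne w$. So the maximum is attained at $w$ throughout $U_w$. Comparison with $(z,-\beta_w)$ gives
$$\theta(z,s)\ge\tfrac12(s+\beta_w)^2\qquad\text{on }U_w.\tag{7.1}$$

Since $\|2\rho w\|_1=2$, there is a weight $\lambda$ with $\sum_i\lambda_ia_i=2\rho w$. Keeping only the term $w$ of the maximum gives a separable minorant of $F_\lambda$. It is minimized at a point with $z=\rho w$, and it equals $F_\lambda$ there. So the minimizer of $F_\lambda$ has $z=\rho w$, and the same argument applies to $F^N_\lambda$.

Consequently, $W_N$ meets every $U_w$. By strong convexity, so does every set $W$ with $\operatorname{err}(W)<\beta^2/2$. If $k=0$, these facts and (7.1) hold with $f_i=\frac12s^2+\xi s$, a single index $w$, and $U_w=X=[-\beta,\beta]$.

Guess that $\beta_w>0$ exactly when $W$ meets $U_w\cap\{s<0\}$. By (7.1), all guesses are correct if $\operatorname{err}(W)<\beta^2/2$. They are also correct if $W=W_N$ and $\operatorname{gap}(W_N)<\beta^2/2$.

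Now give the $\beta_w$ independent uniform signs. The Kullback–Leibler divergence between the two possible laws of the $N$ observations of $\xi_w$ is at most $4N\beta^2=(k+1)/36$. By the Bretagnolle–Huber inequality [19, Lemma 2.6], any test between two laws at divergence $\kappa$ has average error at least $\frac14e^{-\kappa}$. The posterior is a product over $w$, and the observations for different $w$ are independent. Hence all guesses are correct with probability at most
$$\big(1-\tfrac14e^{-(k+1)/36}\big)^{|\mathcal V|}\le\exp\big(-\tfrac18e^{-1/36}\big)<\tfrac9{10}.$$
Some choice of signs therefore has failure probability at least $1/10$. Finally, $\beta^2/2\ge c\min\{d/N,N^{-2/3}\}$. □

For a continuous convex function $\psi$ on $X$, let $W_N^\psi$ be the weakly Pareto set of $(F_1^N+\psi,\dots,F_m^N+\psi)$. Its gap and error are still measured in (1.1).

**Theorem 7.3.** *Let $X$ be the unit ball of $\mathbb R^n$, let $d\ge130N^{2/3}$, and let $d^{1/4}N^{-1/2}\le\tau\le1$. For every continuous convex $\psi$ on $X$, there is a problem satisfying* (A1)–(A2) *with $L=4$ and $\mu=\tau$ such that, with probability at least $1/3$,*
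$$\operatorname{gap}(W_N^\psi)\ge c\,\frac{\sqrt d}{\tau N}.$$

*Proof.* Let $M(a)=\min_{x\in X}\{\frac12\|x-a\|^2+\psi(x)/\tau\}$, and let $y(a)$ be the minimizer. The Moreau envelope $M$ is convex on $\mathbb R^n$ and has the $1$-Lipschitz gradient $a-y(a)$. Put $\eta=1/256$.

Suppose that $\|y(a)-a\|>\eta$ for some $a\in X$. Take all objectives equal to $\frac\tau2\|x-a\|^2$. Then $y(a)\in W_N^\psi$ has gap at least $\tau\eta^2/2$. This suffices, because $\tau\ge\sqrt d/(\tau N)$.

We may thus assume $\|\nabla M\|\le\eta$ on $X$. Let $a_0$ maximize $M(a)-2\eta\|a\|^2$ on $X$, and put $y_0=y(a_0)$. Comparison with $a=0$ gives $\|a_0\|\le1/2$, so $\nabla M(a_0)=4\eta a_0$. For $a\in X$ it follows that
$$\tfrac12\|\nabla M(a)-\nabla M(a_0)\|^2\le M(a)-M(a_0)-\langle\nabla M(a_0),a-a_0\rangle\le2\eta\|a-a_0\|^2.$$
The first inequality holds for every convex function on $\mathbb R^n$ with $1$-Lipschitz gradient. Hence
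$$\|y(a)-y_0-(a-a_0)\|\le\tfrac18\|a-a_0\|\qquad(a\in X).\tag{7.2}$$

Put
$$k=\lfloor d/2\rfloor,\qquad p=\frac k{64N},\qquad\rho=\frac1{\tau\sqrt k}.$$
Since $k\ge64N^{2/3}$, we have $p\ge8/\sqrt k$ and $\rho\le1/2$. Regard $\mathbb R^k$ as a subspace of $\mathbb R^n$. By Lemma 7.1, we can choose $\mathcal V$ so that $\langle w,y_0-a_0\rangle\ge0$ for all $w\in\mathcal V$.

Let $b_1,\dots,b_m$ list $\pm e_1,\dots,\pm e_k$, with repetitions if necessary. Let the $\xi_w$, $w\in\mathcal V$, be independent Bernoulli variables with mean $p$. Define
$$f_i(x,\xi)=\frac\tau2\|x-a_0\|^2-\langle b_i,x\rangle+\varphi(x,\xi),\qquad\varphi(x,\xi)=\max_{w\in\mathcal V}\ \xi_w\Big(\langle w,x-y_0\rangle-\frac\rho2\Big)_+ .$$
These functions are $4$-Lipschitz and $\tau$-strongly convex.

Let $y_w=y(a_0+\rho w)$. By (7.2), $\|y_w-y_0-\rho w\|\le\rho/8$. So only the term $w$ of $\varphi$ can be positive at $y_w$, and $\mathbb E\varphi(y_w,\xi)\ge\frac38p\rho$. The point $y_w-\rho w$ is within $\rho/8$ of $y_0$. It therefore belongs to $X$, and $\varphi$ vanishes there.

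Moving from $y_w$ to $y_w-\rho w$ changes the deterministic part of $f_i$ by
$$-\tau\rho\langle w,y_w-a_0\rangle+\tfrac\tau2\rho^2+\rho\langle b_i,w\rangle\le\rho/\sqrt k,$$
because $\langle w,y_w-a_0\rangle\ge\frac78\rho$. Thus, for every $w\in\mathcal V$,
$$\theta(y_w)\ge\rho\Big(\frac38p-\frac1{\sqrt k}\Big)\ge\frac{p\rho}4=\frac{\sqrt k}{256\,\tau N}.\tag{7.3}$$

A given coordinate $\xi_w$ vanishes in all $N$ samples with probability $(1-p)^N\ge e^{-k/32}$. By independence, this happens for some $w$ with probability at least $1-e^{-1/2}>1/3$. For such a $w$, choose $\lambda$ with $\sum_i\lambda_ib_i=w/\sqrt k=\tau\rho w$. Up to a constant,
$$F^N_\lambda(x)+\psi(x)=\Big[\frac\tau2\|x-a_0-\rho w\|^2+\psi(x)\Big]+\frac1N\sum_j\varphi(x,\xi_j).$$
The bracket is minimized at $y_w$, and the last term is nonnegative and vanishes at $y_w$. So $y_w\in W_N^\psi$, and (7.3) completes the proof. □

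**Corollary 7.4.** *For all $m,n,N,L,\mu$, some problem satisfying* (A1)–(A2) *has*
$$\operatorname{gap}(W_N)\ge c\,(L^2/\mu)\,\varepsilon(d,N)$$
*with probability at least $1/10$.*

*Proof.* If $d<130N^{2/3}$, then $\varepsilon(d,N)\le C\min\{d/N,N^{-2/3}\}$, and Theorem 7.2 applies. Otherwise $\varepsilon(d,N)\le2\sqrt d/N$. In that case use Theorem 7.3 with $\psi=0$ and $\tau=1$, and rescale. □

Theorem 5.1 and Corollary 7.4 give the SAA column of the table in Section 1. Theorems 5.1, 6.1 and 7.2 give the last column.

For one convex Lipschitz objective, quadratically regularized SAA attains the optimal rate $N^{-1/2}$ in every dimension [16]. Its optimality also fails with many objectives.

**Corollary 7.5.** *Consider problems on the unit ball whose integrands are convex and satisfy* (A1) *with $L=1$.*

(i) *If $m,n\ge N\ge130^3$, then for every continuous convex $\psi$ some such problem has $\operatorname{gap}(W_N^\psi)\ge cN^{-1/4}$ with probability at least $1/3$.*

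(ii) *For $\psi=\frac12N^{-1/4}\|x\|^2$, every such problem has $\operatorname{err}(W_N^\psi)\le C\Lambda^2N^{-1/4}$ with probability at least $1-\delta$.*

(iii) *The method of Theorem 6.1, applied to $f_i+\frac12N^{-1/3}\|x\|^2$, has error at most $C\Lambda^2N^{-1/3}$ with probability at least $1-\delta$.*

*Proof.* For (i), apply Theorem 7.3 to $4\psi$ with $\tau=N^{-1/4}$, and divide the integrands by $4$.

For (ii) and (iii), adding $\frac\tau2\|x\|^2$ with $0<\tau\le1$ changes each regret, and hence the error, by at most $\tau/2$. The new integrands satisfy (A1)–(A2) with $L=2$ and $\mu=\tau$. Theorems 5.1 and 6.1 then give the bounds $\tau/2+C\Lambda^2N^{-1/2}/\tau$ and $\tau/2+C\Lambda^2N^{-2/3}/\tau$, respectively. □

## 8 Conclusions

For Lipschitz, strongly convex integrands, we have determined the worst-case gap of the sample average Pareto set and the best error of any method, for all $m$, $n$ and $N$, up to a factor $O(\log^2(mN))$. The two rates agree when $\min\{m,n\}\le N^{2/3}$. When $m=n=N$, SAA has rate $N^{-1/2}$, a fixed convex regularizer common to all objectives cannot improve it, and subsampling attains the optimal rate $N^{-2/3}$.

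We have not determined the exact logarithmic factors. Our lower bounds also leave open the case of smooth integrands with bounded condition number, and that of regularizers depending on the integrands, the sample or the weight.
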